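# Dependence of the mean stability test for regenerative switched linear systems on the regeneration epoch

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ogura–Martin test decides the mean stability of a regenerative switched linear system from its transition matrix over one cycle. A switching signal can be cut into cycles in many ways, and we ask which of them give the right answer. We consider systems with bounded coefficients whose switching signal has at least one bounded regeneration epoch. A mean stable system passes the test at every epoch. An unstable system passes at some epoch of finite mean if and only if it is almost surely exponentially stable. We determine the exact threshold for the exponential moments that a passing epoch can have. It is given by moment Lyapunov exponents along invariant flags, evaluated at ordered powers, and requires no irreducibility or positivity. Two cascades with the same moment Lyapunov exponents can have different thresholds.

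## 1. Introduction

A standard way to analyze a randomly switched linear system is to sample it when the switching signal forgets its past. Ogura and Martin [1] did this for regenerative signals. Suppose that the coefficients and the cycle length $R$ are bounded, and that $m$ is even or the system is positive. They showed that $m$th mean stability is then equivalent to the Schur stability of $E[\Phi(R)^{[m]}]$, the expected $m$-lift of the transition matrix over one cycle. Related characterizations cover semi-Markov switching [2], renewal transitions [3], and Markov regenerative switching [4]. The last work keeps the bound on cycle lengths, and notes a natural regenerative model that violates it [4, Remark 13].

This test extends Floquet's test for periodic systems, in which the choice of the period is immaterial. A regenerative signal offers many more choices, since every finite stopping rule that merges consecutive cycles produces a new regeneration epoch. The test matrix depends on this choice and the system does not. In Example 3 the mean square of the state grows like $(5/4)^t$, while the test returns $1/2$ at an epoch with mean $5/3$ and an exponential tail.

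We therefore ask how light the tail of an epoch $\tau$ must be for its verdict to be trusted. For every system with bounded coefficients and at least one bounded epoch, we find the number $c_m$ with the following property: an epoch that passes the test and satisfies $E[e^{c\tau}]<\infty$ exists if $0<c<c_m$, and does not exist if $c>c_m$. All regeneration epochs are allowed, including those that are not stopping times. For irreducible systems we also settle the case $c=c_m$, and

$$c_m=\sup_{0<p<m}\frac{-m\Lambda(p)}{m-p},$$

where $\Lambda$ is the moment Lyapunov exponent. For general systems $\Lambda$ does not determine $c_m$, because the direction in which the subsystems drive each other matters.

Restarting a random iteration when its Lipschitz constant has dropped is an idea used by Alsmeyer and Fuh [5]. Our epochs are a version of theirs with a moving boundary. Random-time drift criteria [6] give sufficient conditions for transferring stability from a sampled process to the original one, whereas we seek the exact limit of this transfer for a given system. The displayed formula has the form of Hoeffding's exponent in hypothesis testing [7]. The direction of coupling is also known to affect the tail indices of triangular stochastic recursions [8]. Our proofs use versions of the quasi-multiplicativity of irreducible matrix products [9] and of the subadditive variational principle [10], which we derive in the form needed. To our knowledge, the dependence of the test on the epoch has not been determined before.

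Section 2 formulates the problem. Section 3 states the main result and illustrates it, and Section 4 proves it. Section 5 treats discrete time.

### 1.1. Mathematical preliminaries

We write $\|\cdot\|$ for Euclidean norms and their operator norms. The letter $C$ denotes positive constants that may change from line to line.

Fix a family of matrices. A *subquotient* is a space $W=V/V'$, where $V'\subsetneq V$ are invariant under the family. It carries the quotient Euclidean norm. A matrix $B$ preserving $V$ and $V'$ induces a map $B_W$ with $\|B_W\|\le\|B\|$. We call $W$ *irreducible* if it has no nonzero proper invariant subspace. The irreducible subquotients of a subquotient $U$ are its *composition factors*, and there are finitely many up to isomorphism. We call $U$ *local* if it has a unique maximal proper invariant subspace, which we denote by $U'$.

We use the following facts [11, §15] about the radical $J$ of a unital algebra of operators on a finite-dimensional space $U$. The ideal $J$ is nilpotent. The space $JU$ is the intersection of the maximal proper invariant subspaces. The space $\{u:Ju=0\}$ is the sum of the minimal nonzero invariant subspaces.

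## 2. Regeneration epochs and the stability test

**Definition 1** ([12]). A random variable $\tau\in(0,\infty)$ is a *regeneration epoch* of a process $\sigma=\{\sigma_t\}_{t\ge0}$ if $\{\sigma_{\tau+t}\}_{t\ge0}$ has the law of $\sigma$ and is independent of $(\tau,\{\sigma_t\}_{t<\tau})$.

We allow enlargements of the probability space. Iterating the definition gives times $0=T_0<T_1=\tau<T_2<\cdots$ that cut $\sigma$ into independent and identically distributed (i.i.d.) cycles.

Let $\{A_s\}$ be real $n\times n$ matrices such that the process $A_{\sigma_t}$ is measurable and locally bounded. Consider

$$\Sigma:\quad \frac{dx}{dt}=A_{\sigma_t}x,$$

and let $\Phi(t)$ be its fundamental matrix with $\Phi(0)=I$. We fix a real number $m>0$.

**Definition 2.**

- $\Sigma$ is *$m$th mean stable* if $E[\|\Phi(t)\|^m]\le Ce^{-\beta t}$ for some $C,\beta>0$ and all $t\geq 0$.
- $\Sigma$ is *almost surely exponentially stable* if $\limsup_{t\to\infty}t^{-1}\log\|\Phi(t)\|<0$ with probability one.
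- An epoch $\tau$ *passes* if $E[\|\Phi(T_k)\|^m]\le Ce^{-\beta k}$ for some $C,\beta>0$ and all $k\geq 0$.

By submultiplicativity, $\tau$ passes if and only if $E[\|\Phi(\tau)\|^m]<\infty$ and $E[\|\Phi(T_k)\|^m]<1$ for some $k$.

Suppose that $m$ is even, or that $m$ is an integer and $\Sigma$ is positive. The result on i.i.d. systems in [1] then says that $\tau$ passes if and only if $E[\Phi(\tau)^{[m]}]$ exists and is Schur stable. Thus Definition 2 is the Ogura–Martin test in these cases.

**Example 3.** Consider a scalar plant whose controller is out of order on each interval $[k,k+1)$ with probability $1/5$, independently. Let $dy/dt=a_{\sigma_t}y$, where the coefficient is $\log\sqrt5$ during a failure and $\log(\sqrt5/4)$ otherwise. The constant $1$ is a regeneration epoch and $E[\Phi(1)^2]=5/4$. Hence the system is not mean square stable.

Let $S_k$ be the number of failed intervals minus the number of normal intervals up to time $k$, so that $\Phi(k)=(5/4)^{k/2}2^{S_k}$. The first time $\tau$ at which $S_k=-1$ is also a regeneration epoch. It has mean $5/3$ and generating function

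$$E[z^\tau]=\frac{1-\sqrt{1-16z^2/25}}{2z/5},\qquad 0<z\le\frac54 .$$

Therefore $E[\Phi(\tau)^2]=\frac14E[(5/4)^\tau]=\frac12$, and $\tau$ passes.

## 3. Characterization of passing epochs

From now on we make the following assumption, which consists of the two boundedness conditions of [1].

**Assumption 4.**

- B1. The process $\sigma$ has an essentially bounded regeneration epoch $R$.
- B2. $L:=\sup_s\|A_s\|<\infty$.

Gronwall's inequality gives

$$\|\Phi(t)\Phi(s)^{-1}\|\le e^{L|t-s|}\qquad(s,t\ge0).\tag{1}$$

Let $\{Z_k\}_{k\ge0}$ be the renewal times of $R$, and put $R_k=Z_k-Z_{k-1}$ and $M_k=\Phi(Z_k)\Phi(Z_{k-1})^{-1}$. The pairs $(R_k,M_k)$ are i.i.d. Their law $\nu$ has compact support $K\subset[0,\infty)\times GL_n(\mathbb R)$.

Invariance will always refer to the matrices occurring in $K$. We call $\Sigma$ irreducible if $\mathbb R^n$ is irreducible. For a subquotient $W$ and $p\ge0$, define

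$$\Lambda_W(p)=\limsup_{t\to\infty}\frac1t\log E\big[\|\Phi(Z_{k(t)})_W\|^p\big],\qquad k(t)=\max\{k:Z_k\le t\}.$$

By (1), $\Lambda:=\Lambda_{\mathbb R^n}$ is the usual moment Lyapunov exponent, and $\Sigma$ is $m$th mean stable if and only if $\Lambda(m)<0$.

An *ordered flag* consists of invariant subspaces and numbers

$$\{0\}=V_0\subsetneq V_1\subsetneq\dots\subsetneq V_\ell=\mathbb R^n,\qquad 0<p_1\le\dots\le p_\ell<m .$$

We write $W_i=V_i/V_{i-1}$. The subspaces put the matrices $M_k$ in block triangular form, and the ordering requires the power of a driving block to be at least that of a driven block. Define

$$c_m=\sup_{\text{ordered flags}}\ \min_{1\le i\le\ell}\frac{-m\,\Lambda_{W_i}(p_i)}{m-p_i}.\tag{2}$$

Since $|\Lambda(p)|\le Lp$, we have $c_m\in[0,\infty]$.

**Theorem 5.** *Suppose that Assumption 4 holds, and let $c>0$.*

1. *If some regeneration epoch $\tau$ passes and satisfies $E[e^{c\tau}]<\infty$, then some ordered flag satisfies*

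$$\Lambda_{W_i}(p_i)+c\,(1-p_i/m)\le0,\qquad i=1,\dots,\ell.\tag{3}$$

2. *Suppose that an ordered flag satisfies (3), and that either all the inequalities are strict or $\Sigma$ is irreducible. Then, for all small $\varepsilon>0$,*

$$\tau_\varepsilon=\min\{Z_k:\ \|\Phi(Z_k)\|\le\varepsilon e^{cZ_k/m}\}$$

*is a regeneration epoch that passes and satisfies $E[e^{c\tau_\varepsilon}]<\infty$.*

*In particular, a passing epoch with $E[e^{c\tau}]<\infty$ exists if $c<c_m$ and does not exist if $c>c_m$.*

It follows that $c_m$ does not depend on the choice of $R$. Its extreme values correspond to the two notions of stability.

**Corollary 6.** *Under Assumption 4 the following hold.*

1. *$\Sigma$ is $m$th mean stable $\iff$ every regeneration epoch passes $\iff c_m=\infty$.*
2. *$\Sigma$ is almost surely exponentially stable $\iff$ some regeneration epoch of finite mean passes $\iff c_m>0$.*

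**Example 7.** Let $m=2$. The exponent $\Lambda_y$ of the plant in Example 3 satisfies

$$\Lambda_y(p)+(1-p/2)\log(5/4)=\log\cosh\big((p-1)\log2\big).$$

The right side is nonnegative and vanishes at $p=1$. Hence $c_2=\log(5/4)$, and the epoch of Example 3 attains the threshold.

Now attach a stable filter with rate $0<\gamma<1/2$, before or after the plant:

$$\Sigma_1:\ \begin{cases}\dot y=a_{\sigma_t}y+z\\ \dot z=-\gamma z\end{cases}\qquad\qquad\Sigma_2:\ \begin{cases}\dot y=a_{\sigma_t}y\\ \dot z=y-\gamma z.\end{cases}$$

The coefficient matrices are transposes of each other and the modes are i.i.d. Thus $\|\Phi(k)\|$ has the same law in both systems for every integer $k$, and their moment Lyapunov exponents coincide.

The filter contributes the term $2\gamma p_z/(2-p_z)$ to (2). The only invariant line of $\Sigma_1$ is the $y$-axis, so the constraint is $p_y\le p_z$. The optimal choice is $p_y=1$ and $p_z\to2$.

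The only invariant line of $\Sigma_2$ is the $z$-axis, so the constraint is $p_z\le p_y$. Since $\Lambda_y$ is convex, $\Lambda_y(0)=0$, and $\Lambda_y(3/2)=\frac14\log\frac{81}{80}>0$, a positive value in (2) requires $p_y<3/2$. In both systems the trivial flag does no better than the two-step flag with equal powers. We conclude that

$$c_2(\Sigma_1)=\log(5/4),\qquad 0<c_2(\Sigma_2)\le6\gamma .$$

The ratio of the thresholds tends to infinity as $\gamma\to0$. In $\Sigma_2$ the filter stores a short burst of failures for a long time, and a passing epoch has to wait until it has decayed.

**Remark 8.** For a deterministic periodic signal the two notions of stability coincide, so all epochs of finite mean agree with Floquet's test.

In general, the proof of Corollary 6 shows that $c_m\le mL$ whenever $\Sigma$ is not $m$th mean stable. No smaller bound in terms of $m$ and $L$ is possible. Indeed, take a scalar system with cycles of length $T$, on which the coefficient is $L$ with probability $e^{-mLT}$ and $-L$ otherwise. It is not $m$th mean stable, and $p=m/2$ in (2) gives $c_m\ge mL-2T^{-1}\log2$.

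## 4. Proof of the main result

Fix $c>0$ and put

$$\Psi(t)=e^{-ct/m}\Phi(t),\qquad Y_k=\Psi(Z_k).$$

Then $Y_k$ is a product of $k$ i.i.d. matrices, which are bounded and have bounded inverses. Both parts of the theorem concern how long $\|Y_k\|$ can stay above a small level. After two preliminary lemmas, we bound this time from above by a Lyapunov function and from below by a change of measure in two phases.

### 4.1. Products of the cycle matrices

For a subquotient $W$ and $p\ge0$, let

$$\Gamma_W(p)=\lim_{k\to\infty}\frac1k\log E\big[e^{cZ_k}\|(Y_k)_W\|^p\big].$$

**Lemma 9.** *The limit is finite and has the same sign (negative, zero, or positive) as $\Lambda_W(p)+c(1-p/m)$.*

*Proof.* For real $s$, the sequence $u_k(s)=E[e^{-sZ_k}\|\Phi(Z_k)_W\|^p]$ is submultiplicative and lies between $e^{-Ck}$ and $e^{Ck}$. Hence

$$\Pi(s)=\lim_k k^{-1}\log u_k(s)=\inf_k k^{-1}\log u_k(s)$$

is finite, and $\Pi(s)<0$ if and only if $\sum_ku_k(s)<\infty$. Hölder's inequality shows that $\Pi$ is convex.

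Let $g(t)=E[\|\Phi(Z_{k(t)})_W\|^p]$. Splitting the integral into cycles gives

$$\int_0^\infty e^{-st}g(t)\,dt=E\Big[\int_0^Re^{-st}\,dt\Big]\sum_{k\ge0}u_k(s).\tag{4}$$

By (1) and B1, the ratio $g(t')/g(t)$ is bounded for $|t-t'|\le1$. So the integral converges for $s>\Lambda_W(p)$ and diverges for $s<\Lambda_W(p)$. Thus $\Pi<0$ to the right of $\Lambda_W(p)$ and $\Pi\ge0$ to its left. Continuity gives $\Pi(\Lambda_W(p))=0$, and convexity then gives $\Pi>0$ to the left. Finally, $\Gamma_W(p)=\Pi(-c(1-p/m))$. ∎

The next lemma says that a bounded number of cycles can transfer amplitude from a driving block to a driven one.

**Lemma 10.** *Let $U$ be a local subquotient with a unique minimal nonzero invariant subspace $S$, and let $\pi_S$ be the orthogonal projection onto $S$. There exist an integer $d$ and $\delta>0$ such that, for all $\xi,y\in U$,*

$$\sum_{j=0}^dP\Big(|\langle\xi,(Y_j)_Uy\rangle|\ge\delta\,\|\pi_S\xi\|\operatorname{dist}(y,U')\Big)\ge\delta .$$

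*Proof.* Let $\mathcal A$ be the unital algebra generated by the maps $M_U$, where $M$ occurs in $K$. For some $d$ it is spanned by products of at most $d$ generators. A linear functional $\phi$ on $\mathcal A$ that vanishes almost surely on $(Y_j)_U$ for all $j\le d$ vanishes on these products by continuity. Therefore $\sum_{j\le d}E|\phi((Y_j)_U)|$ is a norm on $\mathcal A^*$. Since $Y_0,\dots,Y_d$ are bounded, there is $\delta_1>0$ such that

$$\sum_{j=0}^dP\big(|\phi((Y_j)_U)|\ge\delta_1\|\phi\|\big)\ge\delta_1\qquad(\phi\in\mathcal A^*).$$

It remains to bound the norm of $\phi(B)=\langle\xi,By\rangle$ from below. The radical $J$ of $\mathcal A$ satisfies $JU=U'$ and $\{u:Ju=0\}=S$. Let $r\ge0$ be the largest integer with $J^rU\ne0$, where $J^0=\mathcal A$. Every element of $J^r$ vanishes on $U'$ and maps $U$ into $S$. If $y\notin U'$, then $\mathcal Ay=U$, and so $J^ry=J^rU=S$.

Consequently the continuous function

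$$\max\{|\langle\xi,By\rangle|:B\in J^r,\ \|B\|\le1\}$$

depends only on $\pi_S\xi$ and on $y$ modulo $U'$. It is homogeneous in each and positive when both are nonzero. By compactness it is at least $\delta_2\|\pi_S\xi\|\operatorname{dist}(y,U')$ for some $\delta_2>0$, and so is $\|\phi\|$. ∎

### 4.2. First passage epochs

For $0<\varepsilon<1$, let $N=\min\{k:\|Y_k\|\le\varepsilon\}$. Then $\tau_\varepsilon=Z_N$, with the convention $Z_\infty=\infty$.

**Proposition 11.** *Under the hypotheses of part 2 of Theorem 5, we have $E[e^{c\tau_\varepsilon}]\le C\varepsilon^{-p_\ell}$, where $C$ does not depend on $\varepsilon$.*

*Proof.* First suppose that the inequalities (3) are strict. By Lemma 9 there is $k_0$ such that

$$E\big[e^{cZ_{k_0}}\|(Y_{k_0})_{W_i}\|^{p_i}\big]\le\ell^{-m}/4\qquad(i=1,\dots,\ell).$$

In an orthonormal basis adapted to the flag, $Y_{k_0}$ is block upper triangular. Write $X_i$ for the $i$th block row of a matrix $X$. For nonnegative numbers we have $(b_1+\dots+b_\ell)^{p_i}\le\ell^m\sum_jb_j^{p_i}$. The ordering of the powers gives $b^{p_i}\le1+b^{p_j}$ for $j>i$. Since $Y_{k_0}$ and $Z_{k_0}$ are bounded, there is $C_1$ with

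$$E\big[e^{cZ_{k_0}}\|(Y_{k_0}X)_i\|^{p_i}\big]\le\tfrac14\|X_i\|^{p_i}+C_1\sum_{j>i}\big(1+\|X_j\|^{p_j}\big).$$

Define $w_j=1+4C_1\sum_{i<j}w_i$ recursively, and let $v(X)=1+\sum_iw_i\|X_i\|^{p_i}$. Summing the preceding inequalities gives

$$E\big[e^{cZ_{k_0}}v(Y_{k_0}X)\big]\le\tfrac12v(X)+C .$$

Choose $r\geq 1$ so that the right side is at most $v(X)$ whenever $\|X\|>r$. Let $N'$ be the first $k$ with $\|Y_{kk_0}\|\le\varepsilon$. The process $e^{cZ_{kk_0}}v(r\varepsilon^{-1}Y_{kk_0})$, stopped at $N'$, is a supermartingale. Since $v\ge1$ and $N\le k_0N'$, monotone convergence yields

$$E[e^{cZ_N}]\le v(r\varepsilon^{-1}I)\le C\varepsilon^{-p_\ell}.$$

Next suppose that $\Sigma$ is irreducible. Then $\ell=1$, and $p=p_1$ satisfies $\Gamma_{\mathbb R^n}(p)\le0$. For $\beta\in[1/2,1)$ the sums

$$F=\sum_{k\ge0}\beta^kE\big[e^{cZ_k}\|Y_k\|^p\big],\qquad f(x)=\sum_{k\ge0}\beta^kE\big[e^{cZ_k}\|Y_kx\|^p\big]$$

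are therefore finite, and $\beta^ke^{cZ_k}f(Y_kx)$ is a supermartingale. In particular $E[f(Y_jx)]\le2^jf(x)$.

Apply Lemma 10 with $U=S=\mathbb R^n$, taking for $\xi$ a leading unit right singular vector of a matrix $B$. We obtain

$$\sum_{j\le d}E[\|BY_jx\|^p]\ge\delta^{1+p}\|B\|^p\|x\|^p .$$

Using this inside the definition of $f$ gives $\sum_{j\le d}E[f(Y_jx)]\ge\delta^{1+p}F\|x\|^p$. Hence

$$C^{-1}F\|x\|^p\le f(x)\le F\|x\|^p,$$

with $C$ independent of $\beta$. Stop the supermartingale at $N\wedge k$, divide by $F$, let $\beta\uparrow1$, and sum over an orthonormal basis of vectors $x$. This gives

$$E\big[e^{cZ_{N\wedge k}}\|Y_{N\wedge k}\|^p\big]\le C .$$

The factors of $Y_k$ have bounded inverses, so $\|Y_{N\wedge k}\|\ge\varepsilon/C$. Letting $k\to\infty$ proves the claim. ∎

### 4.3. Restrictions imposed by a passing epoch

Throughout this subsection, $\tau$ is an arbitrary passing epoch with $E[e^{c\tau}]<\infty$. We use it only through the following estimate.

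**Lemma 12.** *There exist $q\in(0,m)$ and $C$ such that, for all $k\ge0$, $t\in\mathbb R$, and $\varepsilon>0$,*

$$P\Big(Z_k\ge t,\ \min_{j\le k}\|Y_j\|\ge\varepsilon\Big)\le C\varepsilon^{-q}e^{-ct}.\tag{5}$$

*Proof.* Independence of the cycles of $\tau$ and Hölder's inequality give

$$E\big[e^{cT_{i+1}}\|\Psi(T_i)\|^q\big]\le E[e^{c\tau}]^{\,1+i(1-q/m)}\;E\big[\|\Phi(T_i)\|^m\big]^{q/m}.$$

For $q<m$ close to $m$ the right side decays exponentially in $i$. Thus $\Xi=\sum_{i\ge0}e^{cT_{i+1}}\|\Psi(T_i)\|^q$ is integrable.

It suffices to consider $t\ge0$. On the event in (5), we have $\|\Psi(s)\|\ge\varepsilon/C$ for all $s\le t$, by (1) and B1. The term with $T_i\le t<T_{i+1}$ then shows that $\Xi\ge e^{ct}(\varepsilon/C)^q$. Markov's inequality completes the proof. ∎

We now regard $Y_k$ and $Z_k$ as continuous functions on $K^{\mathbb N}$, whose shift we denote by $\vartheta$. For a shift-invariant probability measure $Q$, let $D_k(Q)$ be the relative entropy of its first $k$ coordinates with respect to $\nu^{\otimes k}$. We use three standard facts.

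(F1) The limit $H(Q)=\lim_kD_k(Q)/k\in[0,\infty]$ exists, and $H$ is affine and lower semicontinuous. For every continuous $f$ depending on finitely many coordinates,

$$\lim_{k\to\infty}\frac1k\log E\Big[\exp\sum_{j<k}f\circ\vartheta^j\Big]=\max_Q\big(E_Q[f]-H(Q)\big).$$

This is the process-level large deviation principle [13, Chapter 6] combined with Varadhan's theorem.

(F2) If $G$ depends on the first $k$ coordinates, then $Q(G)\log(1/P(G))\le D_k(Q)+\log2$. This follows from the data processing inequality for the partition $\{G,G^c\}$.

(F3) If $Q$ is ergodic and $U$ is a subquotient, then $Q$-almost surely there is a symmetric positive definite operator $\Delta$ on $U$ such that

$$\log\big\|\big((Y_j)_U\Delta^{-j}\big)^{\pm1}\big\|=o(j).$$

This is a form of Oseledets' theorem; see [14, Section 1].

Let $\mathcal E$ be the set of ergodic $Q$ with $H(Q)<\infty$, and define

$$h(Q)=H(Q)-cE_Q[R_1],\qquad\lambda_W(Q)=\lim_{k\to\infty}\frac1kE_Q\big[\log\|(Y_k)_W\|\big].$$

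For ergodic $Q$, the Furstenberg–Kesten theorem says that $k^{-1}\log\|(Y_k)_W\|\to\lambda_W(Q)$ almost surely. Isomorphic subquotients have the same $\lambda_W$ and $\Gamma_W$.

**Lemma 13.** *For every subquotient $W$ and $p\ge0$ there is $Q\in\mathcal E$ with $\Gamma_W(p)\le p\lambda_W(Q)-h(Q)$.*

*Proof.* Cut the product $Y_k$ into blocks of length $r$ and average over the $r$ possible offsets. This gives

$$\log\|(Y_k)_W\|\le\frac1r\sum_{j<k}\log\|(Y_r)_W\|\circ\vartheta^j+Cr .$$

By (F1), $\Gamma_W(p)\le\max_Qg_r(Q)$, where

$$g_r(Q)=\frac prE_Q\big[\log\|(Y_r)_W\|\big]-h(Q).$$

The functions $g_{2^i}$ are affine and upper semicontinuous, and they decrease to $g=p\lambda_W-h$. The sets $\{g_{2^i}\ge\Gamma_W(p)\}$ are nested, nonempty, and compact, so $\max g\ge\Gamma_W(p)$. Since $g$ is also affine and upper semicontinuous, its maximum is attained at an extreme point, that is, at an ergodic measure. This measure has $H(Q)<\infty$ because $\Gamma_W(p)>-\infty$. ∎

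The next proposition is the source of the ordering in (2). The signal may first excite a driving block and then behave in a way that keeps a driven block large.

**Proposition 14.** *Let $U$ be a local subquotient, let $W_1=U/U'$, and let $W_2$ be any composition factor of $U$. Let $Q_1,Q_2\in\mathcal E$ and $\lambda_i=\lambda_{W_i}(Q_i)$. Then, for all $\alpha_1,\alpha_2\ge0$,*

$$\alpha_1h(Q_1)+\alpha_2h(Q_2)\ge q\kappa,\qquad\kappa:=\min\{0,\ \alpha_1\lambda_1,\ \alpha_1\lambda_1+\alpha_2\lambda_2\}.\tag{6}$$

*Proof.* Passing to a quotient of $U$, we may assume that $W_2$ is a subspace of $U$. We then factor out an invariant subspace that is maximal among those meeting $W_2$ trivially. The resulting space, still denoted by $U$, is local with the same quotient $W_1$. It has a unique minimal nonzero invariant subspace $S\cong W_2$, so Lemma 10 applies.

Fix $\eta>0$. For large $k$ put $k_i=\lfloor\alpha_ik\rfloor$, and let $r_i=E_{Q_i}[R_1]$. Let $G_1\subset K^{k_1}$ be the set on which $Z_{k_1}\ge k_1r_1-\eta k$ and

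$$\|(Y_j)_{W_1}\|\ge e^{j\lambda_1-\eta k}\qquad(0\le j\le k_1).$$

Let $G_2\subset K^{k_2}$ be the set on which $Z_{k_2}\ge k_2r_2-\eta k$ and some $\xi\in U$ with $\|\pi_S\xi\|=1$ satisfies

$$\|(Y_j)_Uy\|\ge e^{j\lambda_2-\eta k}|\langle\xi,y\rangle|\qquad(y\in U,\ 0\le j\le k_2).\tag{7}$$

Both sets are closed; for $G_2$, note that the case $j=0$ bounds $\xi$.

The ergodic theorems give $Q_1(G_1)\to1$ as $k\to\infty$. Under $Q_2$, the operator $\Delta$ of (F3) satisfies $j^{-1}\log\|\Delta^j|_S\|\to\lambda_2$. Hence it has an eigenvector $\xi$ with eigenvalue $e^{\lambda_2}$ that is not orthogonal to $S$. Normalize it by $\|\pi_S\xi\|=1$. Uniformly in $y$,

$$\|(Y_j)_Uy\|\ge e^{-o(j)}\|\Delta^jy\|\ge e^{j\lambda_2-o(j)}\,|\langle\xi,y\rangle|/\|\xi\| .$$

Thus $Q_2(G_2)\to1$ as well. By (F2),

$$\liminf_{k\to\infty}\frac1k\log P(G_i)\ge-\alpha_iH(Q_i),\qquad i=1,2.\tag{8}$$

Fix a string of cycles $\omega_1\in G_1$. Its product maps some unit vector of $U$ to a vector $y$ with $\operatorname{dist}(y,U')\ge e^{k_1\lambda_1-\eta k}$. Fix also $\omega_2\in G_2$ and a corresponding $\xi$.

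Insert $j\le d$ independent cycles of law $\nu$ between $\omega_1$ and $\omega_2$, and let $B$ be the matrix $Y_j$ of the inserted string. Call the insertion successful if

$$|\langle\xi,B_Uy\rangle|\ge\delta\operatorname{dist}(y,U').$$

By Lemma 10, the probabilities of success for $j=0,\dots,d$ sum to at least $\delta$.

Consider the partial products of the concatenated string when the insertion is successful. Along $\omega_1$ their norms are at least $e^{(\kappa-\eta)k}$. Along the insertion they lose at most a constant factor. After $i$ cycles of $\omega_2$, the norm is at least $\delta e^{k_1\lambda_1+i\lambda_2-2\eta k}$, by (7). So for large $k$ the concatenated string lies in the event (5) for $k_1+j+k_2$ cycles, with

$$\varepsilon=e^{(\kappa-3\eta)k},\qquad t=(\alpha_1r_1+\alpha_2r_2-3\eta)k .$$

Summing over $j$ and integrating over $\omega_1$ and $\omega_2$, we obtain from Lemma 12 that

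$$\delta\,P(G_1)P(G_2)\le(d+1)\,C\varepsilon^{-q}e^{-ct}.$$

Take logarithms, divide by $k$, and use (8). Letting $k\to\infty$ and then $\eta\to0$ gives (6). ∎

### 4.4. Proof of the main result

*Proof of Theorem 5.* **Part 2.** By Proposition 11, $N\geq1$ is a finite stopping time for the i.i.d. cycles of $R$. Hence $\tau_\varepsilon=Z_N$ is a regeneration epoch, and $E[e^{c\tau_\varepsilon}]<\infty$. Moreover,

$$E[\|\Phi(\tau_\varepsilon)\|^m]\le\varepsilon^mE[e^{c\tau_\varepsilon}]\le C\varepsilon^{m-p_\ell}.$$

Since $p_\ell<m$, this is less than one for small $\varepsilon$, and $\tau_\varepsilon$ passes.

**Part 1.** Let $W$ be an irreducible subquotient. Proposition 14 with $U=W$, $\alpha_1=1$, and $\alpha_2=0$ gives

$$h(Q)\ge q\min\{0,\lambda_W(Q)\}\qquad(Q\in\mathcal E).\tag{9}$$

Therefore the number

$$p(W)=\sup\Big(\{0\}\cup\big\{h(Q)/\lambda_W(Q):Q\in\mathcal E,\ \lambda_W(Q)<0\big\}\Big)$$

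lies in $[0,q]$. For any subquotient $U$, let $p(U)$ be the maximum of $p(W)$ over its composition factors.

We claim that every local subquotient $U$ satisfies

$$\Gamma_{U/U'}(p(U))\le0.\tag{10}$$

By Lemma 13 it suffices to show that $p(U)\lambda_1\le h(Q_1)$ for every $Q_1\in\mathcal E$, where $\lambda_1=\lambda_{U/U'}(Q_1)$. If $\lambda_1<0$, this follows from $p(U)\ge p(U/U')$. If $\lambda_1=0$, it follows from (9).

Suppose that $\lambda_1>0$. Take any composition factor $W$ of $U$ and any $Q_2\in\mathcal E$ with $\lambda_2=\lambda_W(Q_2)<0$. The choice $\alpha_1=1/\lambda_1$ and $\alpha_2=-1/\lambda_2$ in (6) gives $\kappa=0$, and hence

$$h(Q_1)/\lambda_1\ge h(Q_2)/\lambda_2 .$$

Also $h(Q_1)/\lambda_1\ge0$ by (9). Thus $h(Q_1)/\lambda_1\ge p(U)$, which proves (10). Since $\Gamma_{U/U'}(0)=\log E[e^{cR}]>0$, we also obtain $p(U)>0$.

We now construct the flag from the top. Let $V\ne\{0\}$ be an invariant subspace of $\mathbb R^n$. If $V$ is not local, it is the sum of two maximal proper invariant subspaces. By induction on the dimension, $V=U_1+\dots+U_r$ with every $U_i$ local, and we may assume that no summand is redundant. Every composition factor of $V$ occurs in some $U_i$, so we may assume that $p(U_1)=p(V)$. Put

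$$\widetilde V=U_1'+U_2+\dots+U_r .$$

The space $U_1\cap(U_2+\dots+U_r)$ is a proper invariant subspace of $U_1$, and so it lies in $U_1'$. Hence $V/\widetilde V\cong U_1/U_1'$, and (10) gives

$$\Gamma_{V/\widetilde V}(p(V))\le0,\qquad 0<p(V)\le q<m .$$

If $\widetilde V\neq\{0\}$, then $p(\widetilde V)\le p(V)$. Starting from $\mathbb R^n$ and repeating this step produces an ordered flag with $p_i=p(V_i)$. It satisfies (3) by Lemma 9.

The last assertion of the theorem follows from parts 1 and 2 and the definition (2). ∎

*Proof of Corollary 6.* **Part 1.** Suppose that $\Sigma$ is $m$th mean stable. Then $\sum_jE[\|\Phi(j)\|^m]<\infty$. By (1), $\sup_t\|\Phi(t)\|^m$ is integrable and $\Phi(t)\to0$ almost surely. For any epoch, dominated convergence gives $E[\|\Phi(T_k)\|^m]\to0$, so the epoch passes.

If every epoch passes, then the bounded epoch $R$ passes, and Theorem 5 gives $c_m=\infty$.

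Finally, suppose that $c_m>mL$. Take a passing epoch with $E[e^{c\tau}]<\infty$ for some $c>mL$. By (1),

$$\int_0^\infty E[\|\Phi(t)\|^m]\,dt\le E\Big[\int_0^\tau e^{mLt}\,dt\Big]\sum_{k\ge0}E[\|\Phi(T_k)\|^m]<\infty .$$

Identity (4) with $W=\mathbb R^n$, $p=m$, and $s=0$ gives $\Pi(0)<0$. Hence $\Lambda(m)<0$.

**Part 2.** By the Furstenberg–Kesten theorem and (1), $t^{-1}\log\|\Phi(t)\|$ converges almost surely to

$$\lambda=\lim_{k\to\infty}\frac{E[\log\|\Phi(Z_k)\|]}{kE[R]} .$$

If $\lambda<0$, then $E[\log\|\Phi(Z_k)\|]<0$ for some $k$. Differentiation at $p=0$ shows that $E[\|\Phi(Z_k)\|^p]<1$ for small $p>0$. The proof of Lemma 9 gives $\Lambda(p)<0$, and so $c_m>0$.

If $c_m>0$, Theorem 5 provides a passing epoch of finite mean.

If an epoch of finite mean passes, then $\|\Phi(T_k)\|$ almost surely decays exponentially in $k$, by the Borel–Cantelli lemma. Since $T_k/k\to E[\tau]<\infty$, we get $\lambda<0$. ∎

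## 5. Discrete-time case

Consider the system $x(t+1)=A_{\sigma_t}x(t)$ for $t=0,1,\dots$, with integer-valued regeneration epochs. Put $\Phi(t)=A_{\sigma_{t-1}}\cdots A_{\sigma_0}$, and define stability, passing, and $c_m$ as before.

**Theorem 15.** *Suppose that B1 holds, that every $A_s$ is invertible, and that $\{A_s\}$ and $\{A_s^{-1}\}$ are bounded. Then the conclusions of Theorem 5 and Corollary 6 hold.*

*Proof.* Inequality (1) holds with $L=\log\sup_s\max\{\|A_s\|,\|A_s^{-1}\|\}$. Section 4 uses the differential equation only through (1) and the factorization of $\Phi$ over cycles. It therefore applies with sums over integer times in place of the integrals in (4) and in the proof of Corollary 6. ∎

## 6. Conclusion

We studied how the Ogura–Martin test depends on the regeneration epoch, for systems with bounded coefficients and at least one bounded epoch. Among epochs of finite mean, the test can give a wrong verdict exactly when the system is almost surely exponentially stable but not $m$th mean stable. Formula (2) gives the critical exponential moment of such misleading epochs, and first passage times of the transition matrix realize every smaller exponential moment. For irreducible systems Theorem 5 also decides whether the critical value is attained. For reducible systems we have not settled this endpoint.
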